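# Approximating Class Cover in Nearly Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Cannon and Cowen gave a cubic-time $(\ln n+1)$-approximation algorithm for the class cover problem, and asked whether quadratic time is possible. We obtain the same factor, and even the factor $\ln n-\ln\ln n+0.7$, in time $O(n^2\log^3 n)$. We also obtain the factor $(1+\epsilon)\ln n+1$ in time $O(\epsilon^{-2}n^2\log n)$, and the factor $O(\log^3 n)$ in time $O(n^2)$. The algorithms are Las Vegas: feasibility and the approximation factor hold on every run, and only the running time is random. We show that any factor below $n/2$ requires reading $\Omega(n^2)$ distances, even in a metric space.

## 1 Introduction

One way to summarize a labeled data set is to keep a few positive examples as prototypes, and to accept a new point when it is close to one of them. Cannon and Cowen [3] formulated the choice of prototypes as an optimization problem. We are given nonempty sets $B$ of *blue* points and $R$ of *red* points, with $|B|=m$ and $|B|+|R|=n$, and a cost $c(p,v)$ for each pair of points. Write $c(p,S)=\min_{v\in S}c(p,v)$. The *class cover* problem asks for a smallest set $S\subseteq B$ such that

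$$\max_{u\in B}c(u,S)<\min_{r\in R}c(r,S).$$

Thus balls of a common radius around $S$ must contain every blue point and no red point. We write $k$ for the optimal size. We assume only that costs are nonnegative, that $c(v,v)=0$, and that red-blue costs are positive, so that $B$ itself is feasible. Neither symmetry nor the triangle inequality is needed.

The main theorem of [3] is a $(\ln n+1)$-approximation in time $O(n^3)$, plus $O(n^2d)$ if the costs must be computed from points in $\mathbb R^d$. The algorithm runs greedy set cover at each of $m$ candidate radii. By Slavík's analysis of the greedy algorithm [14], its factor is in fact at most $\ln n-\ln\ln n+0.78$. The paper closes by asking whether approximate class cover can be done in quadratic time.

Later work on class cover has treated variants, such as balls of unequal radii [13] and disks or boxes in the plane [1, 4]. We know of no published improvement to the cubic bound for the original problem, but general tools do give one. The sublinear-time algorithms of Indyk et al. [9] and Conway et al. [6] find an $O(\log n)$-approximate cover at one radius in time $\tilde O(n^{1.5})$, and hence at all radii in time $\tilde O(n^{2.5})$. Dynamic dominating set algorithms such as [15] pay about the maximum degree for each changed incidence, which here leads back to a cubic bound. Conway et al. reach $\tilde O(n^2)$ time, with factor $O(\log n)$, for the $n$ related set cover instances that arise in building navigable graphs, using structure special to that problem (see also [5, 10]).

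**Our results.** We give Las Vegas algorithms with the following guarantees (Theorems 3.9 and 3.10).

| Approximation factor | Expected time |
|---|---|
| $\ln n+1$, and even $\ln n-\ln\ln n+0.7$ | $O(n^2\log^3 n)$ |
| $(1+\epsilon)\ln n+1$ | $O(\epsilon^{-2}n^2\log n)$ |
| $O(\log^3 n)$ | $O(n^2)$ |

So the question of [3] has a positive answer up to logarithmic factors in the time, with no loss in the known approximation guarantees. It has a positive answer with no such factors if a polylogarithmic approximation is allowed. The time bounds also hold with probability $1-e^{-\Omega(m)}$. We charge unit time for reading a cost, for an operation on real numbers, and for drawing a uniform random number. For points in $\mathbb R^d$, add $O(n^2d)$ as before.

The reduction to $m$ radii is from [3]. At each radius we run a sampling test that is a variant of the LearnOrCover algorithm of Gupta, Kehne and Levin [8]. Its product potential, and the charging of work to bounded counters, follow Grigoriadis and Khachiyan [7] and Koufogiannakis and Young [11]. We take many samples for each chosen ball, and adjust the potential to recover the greedy guarantee through its second-order term.

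The test is fast only when the balls contain few uncovered points. Buying the large sets first is a familiar remedy for a single instance (see, for example, [12]). The main step here is to do this at all radii together, while balls grow and disappear. For this we use binary blocks in the manner of Bentley and Saxe [2].

We begin with the quadratic lower bound. We then present the test, the data structure and the main algorithm, and finish with applications and open problems.

## 2 Hardness results

A reduction from dominating set in [3] shows that a logarithmic factor is unavoidable under standard assumptions. Quadratic time is unavoidable too, by a standard hidden-entry argument. An analogous bound for navigable graphs appears in [10].

**Proposition 2.1** *Let $n\ge32$ be even. No randomized algorithm that reads at most $n^2/64$ distances can return, with probability at least $2/3$ on every $n$-point metric instance, a feasible set of size less than $kn/2$.*

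**Proof:** Take $m=n/2$ points of each color. Give each blue point an independent, uniformly random red *partner*. In the instance $I_0$, distinct points of the same color are at distance $3/2$, each blue point is at distance $1$ from its partner, and all other red-blue distances are $2$. For $v\in B$, obtain $I_v$ by raising the distance from $v$ to its partner to $2$. All nonzero distances lie in $[1,2]$, so these are metrics.

In $I_v$ the set $\{v\}$ is feasible. Any other feasible set has a red point at distance $1$, and so must equal $B$. The algorithm therefore succeeds on $I_v$ only by returning $\{v\}$.

Fix the algorithm's coins and run it on $I_0$. Call $v$ *found* if the distance to its partner is read. At most $m/4$ blue points have more than $m/4$ of their red distances read. Any given $v$ is found within the first $m/4$ reads of its red distances with probability at most $1/4$. So at most $m/2$ points are found in expectation.

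If $v$ is not found, the runs on $I_0$ and $I_v$ agree, and the output on $I_0$ equals $\{v\}$ for at most one $v$. For uniformly random $v$, the success probability on $I_v$ is thus at most $1/2+1/m<2/3$. □

Stopping an algorithm at three times its expected running time gives the following.

**Corollary 2.2** *A Las Vegas algorithm for class cover with factor less than $n/2$ needs expected time $\Omega(n^2)$.* □

## 3 A nearly quadratic approximation algorithm

If $m$ is bounded by a constant, exhaustive search finds an optimal solution in time $O(n)$. We therefore assume $m\ge16$. Put $h=\lfloor\log_2m\rfloor+1$, so that $5\le h\le2\ln m$.

Let $\alpha_j=\min_{r\in R}c(r,v_j)$, and number the blue points $v_1,\dots,v_m$ so that $\alpha_1\le\dots\le\alpha_m$. At *stage* $t\in\{1,\dots,m\}$, the *live* balls are

$$B_j(t)=\{u\in B: c(u,v_j)<\alpha_t\},\qquad j\ge t.$$

Let $k_t$ be the least number of live balls that cover $B$, with $k_t=\infty$ if there is no cover. The following is the reduction of [3].

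**Proposition 3.1** *The centers of any cover of $B$ by the live balls of one stage form a feasible set, and $k=\min_t k_t$.*

**Proof:** Given a cover at stage $t$, each blue point has cost less than $\alpha_t$ to some center. Each red point has cost at least $\alpha_j\ge\alpha_t$ to every center $v_j$. Conversely, let $S$ be feasible and let $t$ be the least index in $S$. Then $\min_{r\in R}c(r,S)=\alpha_t$, so the balls of stage $t$ around $S$ are live and cover $B$. □

Our subroutine `Fixed-Size` takes a guess $\kappa$ for the size of a cover. It tries either to refute the guess or to find a cover with about $\kappa\ln(m/\kappa)$ sets.

Fix a constant $\delta\in(0,1/4]$, on which hidden constants may depend, and put

$$\theta=\tfrac12-\delta,\qquad a=1+4\delta.$$

The value $\delta=1/4$ suffices for everything except Theorem 3.9(c).

**Algorithm Fixed-Size**

**Input:** A set $U_0\subseteq B$, a family of at most $q\le m$ sets $A_j\subseteq B$, an integer $1\le\kappa\le m$, and $\eta\in(0,1/5]$.

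**Output:** A cover of $U_0$, or "no", or "retry". The algorithm stops at its first output.

Define

$$M=\left\lceil\frac{1+1/\delta}{\eta^2}\right\rceil,\qquad \sigma=(1+\eta)\kappa-\theta,\qquad x=\ln\frac{a\,m^{1+\eta}}{\kappa},\qquad s=\lceil\sigma x\rceil.$$

1. If some point of $U_0$ lies in no set, output "no". Otherwise set $U\leftarrow U_0$ and $D\leftarrow\emptyset$, and give each set the *load* $\ell_j=0$. The *weight* of $A_j$ is always $(1+\eta)^{\ell_j}$.
2. If $|U|<\kappa$, add to $D$ one set containing each point of $U$, and output $D$.
3. If some load is at least $Ms/\kappa$, output "retry".
4. If $s$ rounds have been played, output "no".
5. Play a *round*. Choose $i^*$ uniformly from $\{1,\dots,M\}$. For $i=1,\dots,M$:
   - if $i=i^*$, draw an index $J$ with probability proportional to the current weights;
   - draw $u_i$ independently and uniformly from $U$, and add $1$ to the load of every set containing $u_i$.
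6. Add $A_J$ to $D$, set $U\leftarrow U\setminus A_J$, and go to Step 2.

Note that $0<x\le2\ln m$, so $s=O(\kappa\log m)$.

**Proposition 3.2** *A cover output by `Fixed-Size` has at most $\sigma x+\kappa$ sets. If the output is "no", then $U_0$ has no cover by at most $\kappa$ sets.*

**Proof:** The rounds contribute at most $s<\sigma x+1$ sets, and Step 2 contributes at most $\kappa-1$.

A "no" in Step 1 is clearly correct. At a "no" in Step 4, a total of $Ms$ points of $U_0$ have been drawn. If at most $\kappa$ sets covered $U_0$, their loads would sum to at least $Ms$. One of them would then have stopped the algorithm in Step 3. □

**Proposition 3.3** *On every input, `Fixed-Size` outputs "retry" with probability at most $1/a$.*

**Proof:** Put

$$\gamma=\frac1{\sigma+1/2}=\frac1{(1+\eta)\kappa+\delta},\qquad \lambda=\frac1{\eta M(1-\gamma)},\qquad \beta=(1-\gamma)e^{\gamma/(1-\gamma)}.$$

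Since $\gamma\le1/(1+\delta)$, we have $1/(1-\gamma)\le1+1/\delta$, and hence $\lambda\le\eta<1$. The inequality $e^z\ge1+z$ gives $\beta\ge1$.

Let $W$ denote the total weight. Condition on the history before a round, and use primes for values after Step 6. We claim that

$$\mathbf E\big[\,|U'|\,(W')^\lambda\big]\le\beta\,|U|\,W^\lambda.\tag{1}$$

Let $w_j^{(i)}$ be the weights just before $u_i$ is drawn, and let $W^{(i)}$ be their sum, with $W^{(M+1)}=W'$. Define

$$g_i=\sum_j\frac{w_j^{(i)}}{W^{(i)}}\cdot\frac{|A_j\cap U|}{|U|},\qquad g=\frac1M\sum_{i=1}^M g_i .$$

The number $g_i$ is determined by $u_1,\dots,u_{i-1}$. We have $W^{(i+1)}/W^{(i)}=1+\eta y_i$, where $y_i$ is the fraction of the weight on sets containing $u_i$. Given $u_1,\dots,u_{i-1}$, the mean of $y_i$ is $g_i$. Since $(1+\eta y_i)^\lambda\le1+\lambda\eta y_i$,

$$\mathbf E\Big[\big(W^{(i+1)}/W^{(i)}\big)^\lambda e^{-\lambda\eta g_i}\ \Big|\ u_1,\dots,u_{i-1}\Big]\le1 .$$

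Applying this successively for $i=M,\dots,1$, and using $\lambda\eta M=1/(1-\gamma)$, we get

$$\mathbf E\big[(W'/W)^\lambda e^{-g/(1-\gamma)}\big]\le1.\tag{2}$$

Now condition on $u_1,\dots,u_M$, which determine $W'$ and $g$. The index $i^*$ is still uniform, and $J$ is drawn according to $w^{(i^*)}$. So the conditional mean of $|U'|/|U|$ is $1-g$. The inequality $z\le e^{z-1}$ with $z=(1-g)/(1-\gamma)$ gives

$$1-g\le\beta e^{-g/(1-\gamma)}.$$

Together with (2), this proves (1).

By (1), the value of $\beta^{-\tau}|U|W^\lambda$ after $\tau$ rounds, frozen once the algorithm stops, is a nonnegative supermartingale. Its initial value is at most $m^{1+\eta}$, and at most $s$ rounds are played. Hence at termination

$$\mathbf E\big[|U|W^\lambda\big]\le\beta^s m^{1+\eta}.$$

If the output is "retry", then $|U|\ge\kappa$ and $W\ge(1+\eta)^{Ms/\kappa}$. Since $\ln(1+\eta)\ge\eta/(1+\eta)\ge\eta\gamma\kappa$, it follows that

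$$|U|W^\lambda\ge\kappa e^{\lambda Ms\eta\gamma}=\kappa e^{s\gamma/(1-\gamma)}.$$

By Markov's inequality, this has probability at most $m^{1+\eta}(1-\gamma)^s/\kappa$. Comparing power series gives $-\ln(1-\gamma)\ge\gamma/(1-\gamma/2)=1/\sigma$. The probability is therefore at most $m^{1+\eta}e^{-x}/\kappa=1/a$. □

**Proposition 3.4** *Suppose we have, for each point, a list of the sets containing it. Suppose we also have, for each $j$, a list $L_j$ with $A_j\cap U_0\subseteq L_j\subseteq A_j$ and $|L_j|<\Delta$. Then `Fixed-Size` runs, without changing these lists, in worst-case time*

$$O\big(m+(q+s)\,\eta^{-2}\log m+s\Delta\big).$$

**Proof:** By Step 3, no load exceeds $\Lambda=Ms/\kappa+M=O(\eta^{-2}\log m)$. So there are at most $q\Lambda$ load increments. Every sampled point causes at least one of them.

Keep the sets in an array sorted by load, with pointers to the boundaries between load values. An increment takes one swap and one pointer change. To draw $J$, first choose a load value according to its total weight, in time $O(\Lambda)$, and then choose a uniform set with that load.

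Keep $U$ in an array with position pointers, so that sampling, membership and deletion take constant time. Step 6 then needs only a scan of $L_J$. Initialization and the completion in Step 2 take time $O(m+\Lambda)$. □

### 3.1 Trimming the balls

With full balls as lists, the term $s\Delta$ can be quadratic at a single stage. We want $\Delta$ to be about $m/\kappa$. To achieve this we buy a few large balls in advance, which we call *guards*, and omit the points they cover from the lists.

The difficulty is that a guard eventually disappears, and its points must then be restored. Restoring them to every list is too slow. We therefore let a guard shorten only the lists in its own block of indices. The blocks are arranged so that large ones are rarely rebuilt.

A *growing system* consists of sets $A_1,\dots,A_q\subseteq B$, with $q\le m$, that change over $m$ stages. Between consecutive stages, the live set of least index may be deleted, and live sets may gain points. The balls $B_j(t)$ form a growing system with $q=m$.

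**Algorithm Bubble-Trim**

**Input:** A growing system, given by its initial sets and the changes at each stage, and a real number $\Delta>0$.

**Output:** At each stage, a collection $P$ of guards, a set $U_0\subseteq B$, and a list $L_j$ for each live set.

Divide the live indices into consecutive *blocks*. Their sizes are the powers of two in the binary expansion of the number of live sets, and smaller blocks hold smaller indices. Each block $I$ has guards $P_I$ and a set $X_I$ of *marked* points.

1. When a block $I$ is created, set $P_I\leftarrow\emptyset$, $X_I\leftarrow\emptyset$, and $L_j\leftarrow A_j$ for all $j\in I$.
2. When a set is deleted, discard its block. If that block had size $2^e$, create blocks of sizes $1,2,\dots,2^{e-1}$ from its remaining indices.
3. When a point $u$ enters $A_j$, with $j\in I$ and $u\notin X_I$, add $u$ to $L_j$.
4. After each of these operations, while some block $I$ has an index $j$ with $|L_j|\ge\Delta$: put $A_j$ in $P_I$, add the points of $L_j$ to $X_I$, and remove these points from every list of $I$.
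5. On request, report $P=\bigcup_I P_I$ and $U_0=B\setminus\bigcup_I X_I$.

To *restart* the algorithm with a new $\Delta$, we create all current blocks afresh.

**Proposition 3.5** *At every stage:*

*(i) the guards are live, they cover $B\setminus U_0$, and $|P|\le hm/\Delta$;*

*(ii) every live set satisfies $A_j\cap U_0\subseteq L_j\subseteq A_j$ and $|L_j|<\Delta$.*

*A request takes time $O(m)$. All other work, including $O(\log m)$ restarts and the upkeep of each point's list of live sets containing it, takes total time $O(qm\log m)$.*

**Proof:** For $j\in I$ the algorithm maintains $L_j=A_j\setminus X_I$. Together with Step 4, this gives (ii).

A block is discarded as soon as one of its sets is deleted, so its guards are live. Live sets only grow, so the guards of $I$ continue to cover $X_I$. Each new guard adds at least $\Delta$ new points to $X_I$, whence $|P_I|\le m/\Delta$. There are at most $h$ blocks at any time, and (i) follows.

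Use doubly linked lists with stored lengths, and a table locating each pair $(u,j)$. During the life of a block $I$, each point enters each list at most once. Each point is also marked at most once, at cost $O(|I|)$. Step 4 needs one pass over $I$ after creation, and one length check after an insertion. So the block costs $O(|I|m)$ over its whole life.

Step 2 moves an index only to a strictly smaller block. An index therefore belongs to at most $h$ blocks, plus one for each restart. The total cost is $O(qm\log m)$.

Within the same bound we keep, for each point, the number of current blocks that mark it. A request then takes time $O(m)$. The lists of sets containing each point cost $O(1)$ per inserted pair and $O(m)$ per deleted set, which is $O(qm)$ in all. □

### 3.2 The main algorithm

The numbers $k_t$ are not monotone in $t$. However, a stage that has no cover of size $\kappa$ has no smaller cover either. We can therefore walk through the pairs $(t,\kappa)$, increasing $t$ when the guess is refuted and decreasing $\kappa$ when a cover is found.

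Given $\epsilon\in(0,1]$, define

$$F(\kappa)=(\kappa-\theta)\ln\frac{am}{\kappa}+\kappa+\epsilon\kappa\ln m .$$

Its derivative is $\ln(am/\kappa)+\theta/\kappa+\epsilon\ln m$, so $F$ is increasing on $[1,m]$. Also $F(m)\ge m$. Let $\bar\kappa$ denote the largest power of two not exceeding $\kappa$.

**Algorithm Bubble-Walk**

**Input:** A class cover instance, and $\epsilon\in(0,1]$.

**Output:** A feasible set $S\subseteq B$.

1. Compute and sort the numbers $\alpha_j$. For each pair $(u,j)$, find by binary search the first stage $t\le j$, if any, with $u\in B_j(t)$. File the pair under that stage.
2. Set $\eta\leftarrow\epsilon/5$, $S\leftarrow B$, $t\leftarrow1$ and $\kappa\leftarrow m-1$. Start `Bubble-Trim` on the balls with $\Delta=m/(\eta\bar\kappa)$. During the loop below, advance it when $t$ changes and restart it when $\bar\kappa$ changes.
3. While $t\le m$ and $\kappa\ge1$, do the following. If $|S|\le F(\kappa)$, decrease $\kappa$ by one. Otherwise request $P$ and $U_0$, and call `Fixed-Size` on $U_0$, the live balls, $\kappa$ and $\eta$:
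   - on a cover $D$, let $S$ be the set of centers of $P\cup D$, and decrease $\kappa$ by one;
   - on "no", increase $t$ by one;
   - on "retry", change nothing.
4. Return $S$.

**Proposition 3.6** *The set returned by `Bubble-Walk` is always feasible and has size at most $F(k)$.*

**Proof:** Suppose a call returns a cover $D$. By Propositions 3.1 and 3.5, the centers of $P\cup D$ are feasible. We have $|P|\le h\eta\kappa\le2\eta\kappa\ln m$. By Proposition 3.2 and the bound $x\le2\ln m$,

$$|D|\le\sigma x+\kappa=(\kappa-\theta)\Big(\ln\frac{am}\kappa+\eta\ln m\Big)+\eta\kappa x+\kappa\le(\kappa-\theta)\ln\frac{am}\kappa+\kappa+3\eta\kappa\ln m.\tag{3}$$

So $|P|+|D|\le F(\kappa)$. If the call returns "no", then $U_0$ has no cover by at most $\kappa$ live balls, and so $k_t>\kappa$.

The loop therefore preserves two statements, both true initially:

- $S$ is feasible and $|S|\le F(\kappa+1)$;
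- $k_{t'}>\kappa$ for every $t'<t$.

At termination, either $\kappa=0$ or $t=m+1$. In both cases $k\ge\kappa+1$. Since $k\le m$ and $F$ is increasing, $|S|\le F(k)$. □

**Proposition 3.7** *`Bubble-Walk` runs in time $O(mn+\epsilon^{-2}m^2\log m)$, both in expectation and with probability $1-e^{-\Omega(m)}$.*

**Proof:** Step 1 takes time $O(mn+m^2\log m)$. The value $\bar\kappa$ changes at most $h$ times, so `Bubble-Trim` takes time $O(m^2\log m)$ apart from requests.

A call is made only when $F(\kappa)<|S|\le m$. By (3), we then have $s\le\sigma x+\kappa\le F(\kappa)<m$. Also $s\Delta=O(\eta^{-1}m\log m)$. By Propositions 3.4 and 3.5, a call and its request take time $O(\epsilon^{-2}m\log m)$.

At most $2m$ iterations change $t$ or $\kappa$. By Proposition 3.3, each call makes such a change with probability at least $1-1/a\ge2\delta$, whatever the history. The expected number of calls is thus at most $m/\delta$. By comparison with a binomial distribution and the Chernoff bound, the number of calls exceeds $\lceil2m/\delta\rceil$ with probability $e^{-\Omega(m)}$. □

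It remains to estimate the factor. We have $F(k)/k=f(k)+\epsilon\ln m$, where

$$f(k)=\Big(1-\frac\theta k\Big)\ln\frac{am}k+1 .$$

**Proposition 3.8** *Let $1\le k\le m$ be an integer. If $\delta=1/4$, then $f(k)\le\ln m+5/6$. For every fixed $\delta$,*

$$f(k)\le\ln m-\ln\ln m+\ln(a/\theta)+o(1)$$

*as $m\to\infty$, uniformly in $k$.*

**Proof:** For $\delta=1/4$ we have $\theta=1/4$ and $a=2$. The difference $\ln m+1-f(k)$ equals $\frac14\ln(m/8)$ for $k=1$ and $\frac18\ln m$ for $k=2$. It is at least $\ln(3/2)$ for $k\ge3$. Since $m\ge16$, each of these exceeds $1/6$.

For the second claim, put $y=\theta\ln(am)$. Then

$$f(k)=\ln(am)+1-\Big(\ln k+\frac yk\Big)+\frac{\theta\ln k}{k}.$$

If $k\ge\sqrt y$, the last term is $o(1)$, and $\ln k+y/k\ge1+\ln y$, its value at the minimizer $k=y$. If $k<\sqrt y$, the last term is at most $1$, and $\ln k+y/k\ge\sqrt y\ge2+\ln y$ for large $m$. In both cases $f(k)\le\ln(am)-\ln y+o(1)$. The claim follows from $y\ge\theta\ln m$. □

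These propositions give our main result.

**Theorem 3.9** *Class cover has Las Vegas approximation algorithms with*

*(a) factor $(1+\epsilon)\ln n+1$ and expected time $O(\epsilon^{-2}n^2\log n)$, for every $\epsilon\in(0,1]$;*

*(b) factor $\ln n+1$ and expected time $O(n^2\log^3n)$;*

*(c) factor $\ln n-\ln\ln n+0.7$ and expected time $O(n^2\log^3n)$.*

*The time bounds also hold with probability $1-e^{-\Omega(m)}$.*

**Proof:** Apply Propositions 3.6–3.8. For (a), take $\delta=1/4$. For (b), also take $\epsilon=1/(6\ln m)$.

For (c), note that $\ln(a/\theta)\to\ln2<0.694$ as $\delta\to0$. Fix $\delta$ with $\ln(a/\theta)<0.695$, and take $\epsilon=1/(1000\ln m)$. The factor is then at most $\ln m-\ln\ln m+0.7$ once $m$ exceeds an absolute constant. Instances with smaller $m$ are solved exactly. We may replace $m$ by $n$ because $z-\ln z$ is increasing for $z\ge1$. □

**Remark:** We state (b) separately because its hidden constants are modest, while those in (c) are very large. Part (c) shows that the speedup gives up nothing against Slavík's bound. We do not claim that the covers are smaller than greedy ones.

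### 3.3 Strictly quadratic time

We can remove the last logarithm from the running time, at a cost in the factor, by merging balls that disappear at about the same stage.

Divide the largest $qh$ indices into $q=\lfloor m/h\rfloor$ *groups* of $h$ consecutive indices. A group $G$ is live at stage $t$ if $\min G\ge t$, and its set is

$$A_G(t)=\bigcup_{j\in G}B_j(t)=\Big\{u\in B:\min_{j\in G}c(u,v_j)<\alpha_t\Big\}.$$

These sets form a growing system. Let the *fringe* $Q_t$ consist of the indices $j\ge t$ that lie in no live group. Then $|Q_t|<h$.

**Theorem 3.10** *Class cover has a Las Vegas algorithm with factor $2(\log_2n+1)^3$ that runs in time $O(n^2)$, both in expectation and with probability $1-e^{-\Omega(m)}$.*

**Proof:** Run `Bubble-Walk` on the sets $A_G$, now with

$$\delta=\tfrac14,\qquad\eta=\tfrac15,\qquad\Delta=\frac m{h\bar\kappa},\qquad F(\kappa)=2h^3\kappa .$$

Before each call, remove from $U_0$ the points covered by the fringe balls $B_j(t)$, $j\in Q_t$. This preserves Proposition 3.5(ii). When a call returns a cover $D$, let $S$ consist of the fringe centers and all centers of the groups in $P\cup D$.

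This set is feasible by Proposition 3.1. We have $|P|\le h^2\kappa$ and $\sigma x\le2.4\,\kappa\ln m\le2h\kappa$. Since $h\ge5$,

$$|S|\le h\,(1+h^2\kappa+2h\kappa+\kappa)\le2h^3\kappa .$$

Suppose $k_t\le\kappa$. No point of $U_0$ lies in a fringe ball, so the non-fringe balls of an optimal cover at stage $t$ cover $U_0$. They belong to at most $\kappa$ live groups. Hence "no" still implies $k_t>\kappa$. The two invariants in the proof of Proposition 3.6 therefore hold, and the output has size at most $2h^3k$.

For the running time, the numbers $\alpha_j$ are found and sorted in time $O(mn)$. The minima $\min_{j\in G}c(u,v_j)$ take time $O(m^2)$. The binary searches and `Bubble-Trim` take time $O(qm\log m)=O(m^2)$.

Each $Q_t$ is either empty or equal to $\{t\}\cup Q_{t+1}$, where $Q_{m+1}=\emptyset$. So all the minima $\min_{j\in Q_t}c(u,v_j)$ can be tabulated in time $O(m^2)$. Removing the points covered by the fringe then takes time $O(m)$ per call.

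A call is made only when $2h^3\kappa<m$, and $s=O(h\kappa)$. Thus $(q+s)\log m=O(m)$ and $s\Delta=O(m)$. By Proposition 3.4, each call takes time $O(m)$. The number of calls is bounded as in Proposition 3.7. □

By Corollary 2.2, this running time is optimal up to a constant factor.

## 4 Applications to Classification

A class cover gives a classifier that accepts the points lying in its balls. Cannon and Cowen [3] suggest handling several classes by covering each class against all the others. Suppose the class sizes are $m_1,\dots,m_p$, with sum $n$. By Proposition 3.7, all $p$ covers can be built with the factor of Theorem 3.9(a) in expected time

$$O\Big(\sum_i\big(m_in+\epsilon^{-2}m_i^2\log m_i\big)\Big)=O(\epsilon^{-2}n^2\log n),$$

regardless of the number of classes.

Noisy labels are often handled by allowing each ball to contain a few points of the wrong class, as in [13]. Suppose the balls must still share one radius, but each may contain up to $z<|R|$ red points. Let $\alpha_j$ be the $(z+1)$-st smallest red cost at $v_j$, which linear-time selection finds. An open ball around $v_j$ is allowed exactly when its radius is at most $\alpha_j$. The common radius of a solution can be raised to the least $\alpha_j$ among its centers, so Proposition 3.1 remains true. Our algorithms use the red points only through the numbers $\alpha_j$. Theorems 3.9 and 3.10 therefore hold for this variant as well.

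## 5 Conclusions and Open Problems

For every fixed $\epsilon>0$, the expected time needed to approximate class cover within $(1+\epsilon)\ln n+1$ now lies between $\Omega(n^2)$ and $O(n^2\log n)$. We have not obtained a logarithmic factor and $O(n^2)$ time together, and we leave this open.

Our algorithms use randomness only inside `Fixed-Size`. It would be interesting to know whether a deterministic algorithm can reach a logarithmic factor in nearly quadratic time.
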